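# Which Interventional Functions Need Overlap? A Graphical Trichotomy for a Single Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel and Gaussian process methods estimate causal effects by composing observational regressions, and report uncertainty even at treatment levels that are almost never observed. We determine in which causal graphs accurate regressions justify this. We consider any identifiable effect of a single treatment in a graph with hidden variables, assuming that the conditional densities of the other variables are bounded above and below. A polynomial-time graphical test places the effect in one of three classes. In the first, it is a Lipschitz function of the regressions alone. In the second, the propensity score is needed, but only to small absolute error, provided it is bounded and one reference level has overlap. In the third, there are finite models with identical regressions and arbitrarily close propensity scores whose effects differ by a fixed amount. The back-door, front-door and napkin graphs are examples of the three classes. The test also covers several treatments when no two are linked by a path of hidden confounding. For arbitrary sets of treatments, we prove that deciding either Lipschitz property is NP-hard.

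## 1 Introduction

Uncertainty about an intervention matters most at treatment levels that the data barely cover. Inverse propensity weights are unreliable there, so it is natural to model how each variable responds to its past and let those models extrapolate.

Singh et al. (2024) follow this route with kernel ridge regression. Dance et al. (2024) equip their estimator with a Gaussian process (GP) posterior and evaluate its credible intervals both inside and outside the support of the treatment. Their targets have the form

$$\int \mathbb E[Y\mid W=w,V=v]\,P(dv\mid z),$$

which covers the back-door and front-door formulas. For such targets, error bars on the regressions give error bars on the effect, however rare the treatment level is.

Many other effects are identifiable, and a complete algorithm returns formulas for all of them (Tian & Pearl, 2002; Shpitser & Pearl, 2006; Huang & Valtorta, 2006). These formulas can contain nested ratios whose denominators vanish as overlap is lost. Inspecting one formula does not show whether this is a real obstacle. Hidden variables impose constraints on the observational law, so an effect can have many different formulas, and another one might avoid the small denominators.

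**Our Contributions.** We settle the question for every identifiable effect of a single, possibly continuous or vector-valued, treatment, under the boundedness conditions of Section 2.3. The answer is governed by one graphical structure, which we call a *treatment hedge* (Theorem 3.2). When it is absent or indirect, an explicit algorithm converts uniform errors in the inputs into uniform errors for the whole interventional function. When it is direct, no method can do so: the dose-response curve can be reshaped while every regression stays fixed (Theorem 4.1). For a binary treatment, we derive the resulting statistical cost (Corollary 5.1). Finally, we show that the classification is NP-hard for arbitrary sets of treatments (Theorem 5.2).

## 2 Background

### 2.1 Causal Graphs and Kernels

Let $G$ be an acyclic directed mixed graph on a set $V$ of $p$ observed variables. Directed edges represent direct effects and bidirected edges represent hidden common causes. We use the following terms for a set $B\subseteq V$.

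- $B$ is *connected* if bidirected edges within $B$ connect it. The *districts* of $B$ are its maximal connected subsets.
- A *sink* of $B$ is a vertex of $B$ with no child in $B$.
- $B$ is *ancestral* if it contains the parents of its members. The set $\mathrm{an}(v)$ of ancestors of $v$ includes $v$.

Each variable takes values in a standard Borel space with a reference probability measure, which is uniform for finite spaces. All densities and integrals refer to these measures. A *model* has an independent latent variable on each bidirected edge. It also has bounded conditional densities $p_v(x_v\mid x_{\mathrm{pa}(v)},U_v)$, where $U_v$ collects the latent variables at $v$. Define

$$Q[B](x)=\mathbb E\prod_{v\in B}p_v(x_v\mid x_{\mathrm{pa}(v)},U_v).$$

We assume that the observational density $Q[V]$ is positive. The kernel $Q[B]$ depends only on $x_{B\cup\mathrm{pa}(B)}$, and

$$Q[B]=\prod_{K\text{ district of }B}Q[K],\qquad \int Q[B]\,dx_v=Q[B\setminus v]\quad\text{if $v$ is a sink of $B$}.\tag{1}$$

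In particular, $Q[B]$ is the marginal density of $x_B$ when $B$ is ancestral.

Given a topological order, let $r_v^B=Q[B_{\le v}]/Q[B_{<v}]$ for $v\in B$. By (1), this is a density in $x_v$, and it is determined by the district of $v$ in $B_{\le v}$. Hence, for each district $K$ of $B$ (Tian & Pearl, 2002),

$$Q[K]=\prod_{v\in K}r_v^B,\qquad r_v^K=r_v^B\quad(v\in K).\tag{2}$$

### 2.2 Interventional Functions

A *query* consists of disjoint sets of treatments $X$ and outcomes $Y$. Let $S$ be the set of ancestors of $Y$ after $X$ is deleted from $G$. The density of $Y$ under $\mathrm{do}(X=a)$ is

$$\gamma(y\mid a)=\int\prod_{D\text{ district of }S}Q[D]\;dx_{S\setminus Y}\qquad\text{at }x_X=a,\ x_Y=y.\tag{3}$$

We write $\|\gamma\|_\infty$ for the supremum over both $y$ and $a$.

A *hedge* for a district $D$ of $S$ is a connected set $H\supsetneq D$ whose sinks all lie in $D$. The query is identifiable if and only if no district of $S$ has a hedge (Shpitser & Pearl, 2006; Huang & Valtorta, 2006). We use identifiability only through this graphical condition.

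### 2.3 Regressions, Propensities and Overlap

If $v\notin B$ and both $B$ and $B\cup\{v\}$ are ancestral, let $q_{v\mid B}$ be the observational density of $x_v$ given $x_B$. These are the conditionals of a variable given its past, in any topological order. We call $q_{v\mid B}$ a *propensity* if $v\in X$ and a *regression* otherwise. For $A\in X$, write $\pi_A=q_{A\mid \mathrm{an}(A)\setminus A}$.

Fix $c\in(0,1/4]$ and a reference level $a_0$ for each treatment. The class $\mathcal M_c$ consists of the models in which

- every regression takes values in $[c,1/c]$;
- every propensity is at most $1/c$, and is at least $c$ at $a_0$.

At all other levels the propensity may be arbitrarily small. For two models on the same state spaces, let $\varepsilon_{\rm reg}$ be the largest sup-norm distance between corresponding regressions. Define $\varepsilon_{\rm prop}$ in the same way for propensities.

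**Definition 2.1.** A query is *propensity-free* if for each $c$ there is a constant $C$ such that, on all state spaces, all pairs of models in $\mathcal M_c$ satisfy
$$\|\gamma-\gamma'\|_\infty\le C\,\varepsilon_{\rm reg}.$$
It is *overlap-free* if the same holds with $C(\varepsilon_{\rm reg}+\varepsilon_{\rm prop})$ on the right.

Propensities are compared in absolute error. At a rare treatment level, a small absolute error tells us little beyond the fact that the level is rare.

## 3 From Hedges to Treatment Hedges

### 3.1 The Trichotomy

For a treatment $A$, let $N_A$ be the district of $\mathrm{an}(A)$ containing $A$. By (1),
$$\pi_A=Q[N_A]/Q[N_A\setminus A].$$
Thus an unknown propensity acts as an unknown weight on $N_A$ and its parents. It obstructs identification by preventing us from integrating these variables out.

**Definition 3.1.** Let $D$ be a district of $S$ containing a descendant of a treatment $A$. A *treatment hedge* for $(A,D)$ is a connected set $H\supseteq D\cup N_A$ whose sinks all lie in $D\cup N_A$. It is *direct* if $A$ has a child in $D$, and *indirect* otherwise.

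A query has **type I** if it has no treatment hedge, **type II** if it has some and all are indirect, and **type III** if it has a direct one.

**Theorem 3.2.** *Suppose that the query is identifiable and that no district of $V$ contains two treatments. The second condition always holds for a single treatment.*

1. *A query of type I is propensity-free.*
2. *A query of type II is overlap-free. It is not propensity-free: two finite models in $\mathcal M_{1/4}$ have $\varepsilon_{\rm reg}=0$ and $\gamma\ne\gamma'$.*
3. *A query of type III is not overlap-free. For every $\eta\in(0,1/2]$, two models in $\mathcal M_{1/4}$, with at most four states per variable, satisfy*
$$\varepsilon_{\rm reg}=0,\qquad \varepsilon_{\rm prop}\le\eta,\qquad \|\gamma-\gamma'\|_\infty\ge 72^{-p}.$$

*The constants in parts 1 and 2 depend only on $p$ and $c$. The type can be found in polynomial time.*

Part 3 excludes every modulus of continuity, so there is no intermediate case between Lipschitz control and no control. All proofs are in Appendix A.

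The theorem also classifies effects conditional on covariates $Z$ that are not descendants of a treatment. The density of $Z$ is a Lipschitz function of the regressions and is bounded above and below. The conditional effect therefore behaves like the query with outcomes $Y\cup Z$.

### 3.2 Computing the Effect Without Overlap

Algorithm 1 modifies the recursion of Tian and Pearl. Where possible, it pretends that $A$ was randomized, and compensates by never integrating out a member of $N_A$. The *factors* of the working kernel $F$ are its successive conditional densities in the chosen order.

> **Algorithm 1: Kernel of a district $D$ of $S$, for types I and II**
>
> 1. Let $K$ be the district of $V$ containing $D$.
>    - If $K$ has no treatment, take any topological order and set $B=K$.
>    - If its treatment $A$ has no descendant in $D$, order the non-descendants of $A$ first. Let $B$ be their district containing $D$.
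>    - Otherwise, order $\mathrm{an}(A)$ first and set $B=K$.
> 2. Set $F=\prod_{v\in B}q_{v\mid V_{<v}}$.
> 3. If $B$ contains a treatment $A$ and $(A,D)$ has no treatment hedge, replace the factor $\pi_A$ by $1$ and mark the vertices of $N_A$ as *protected*.
> 4. While $B\ne D$:
>    - If $B$ is connected, choose an unprotected sink outside $D$, integrate it out of $F$, and remove it from $B$.
>    - Otherwise, remove the vertices outside the district containing $D$ and drop their factors from $F$. If this drops an unprotected treatment $A$, set $x_A=a_0$.
> 5. Return $F$, with any arguments outside $D\cup\mathrm{pa}(D)$ set to fixed values.

Let $\Phi$ be the result of substituting these outputs into (3).

**Proposition 3.3.** *Under the assumptions of Theorem 3.2, let the query have type I or II. Then $\Phi=\gamma$ in every model in $\mathcal M_c$. Moreover, $\Phi$ is defined for all positive conditional densities obeying the bounds of Section 2.3, whether or not they come from a model. On these inputs it is Lipschitz in sup norm, with a constant depending only on $p$ and $c$. For type I, it uses no propensity.*

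## 4 When Regressions Do Not Determine the Effect

The napkin graph illustrates the obstruction. Its edges are $W\to Z\to A\to Y$ and $A\leftrightarrow W\leftrightarrow Y$, and

$$\gamma(y\mid a)=\frac{\int P(y\mid a,z,w)\,\pi_A(a\mid z,w)\,P(w)\,dw}{\int \pi_A(a\mid z,w)\,P(w)\,dw}.$$

Let $W$ be a uniform sign. Suppose that the regression of $Y$ has mean $\delta s(a)w$ and that the propensity is $g(a)(1+\delta t(a)w)$. Then $\mathbb E[Y\mid\mathrm{do}(a)]=\delta^2s(a)t(a)$. The effect depends on $t(a)$ just as strongly when $g(a)$ is tiny. Our next result produces this behaviour from any treatment hedge.

**Theorem 4.1.** *Consider any query with a treatment hedge for $(A,D)$, and let $\delta=6^{-p}$. Let $g$ be a bounded positive density on any state space for $A$. Let $s,t$ be measurable functions on that space, with values in $[-1,1]$ and mean zero under $g$. If the hedge is indirect, assume also that $st$ and $t^2$ are constant. Then there is a model, with at most four states for each variable other than $A$, in which:*

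1. *All regressions lie in $[1/4,4]$ and do not depend on $t$. The propensities of the other treatments equal $1$.*
2. *Every propensity of $A$ equals $g(x_A)(1+\delta t(x_A)\chi)$, where $\chi$ is a $\{\pm1\}$-valued function of the proper ancestors of $A$.*
3. *For a $\{\pm1\}$-valued function $h$,*
$$\mathbb E[h(Y)\mid\mathrm{do}(X=a)]=2^{-|S|}\delta^2\,s(a_A)\,t(a_A).$$

*The state spaces, $\chi$ and $h$ do not depend on $t$.*

For a direct hedge, $t$ is arbitrary apart from its bound and mean. The regressions can therefore be smooth and known exactly while the dose-response curve is rough and unknown.

## 5 Consequences for Uncertainty Quantification

### 5.1 Posterior Bands and the Cost of Poor Overlap

For types I and II, Proposition 3.3 gives an interventional process. Take any posterior on the inputs of $\Phi$ that respects the bounds of Section 2.3, and apply $\Phi$ to its draws. If the estimated inputs are within $\varepsilon$ of the truth, the output is within $C\varepsilon$ of $\gamma$ at all treatment levels simultaneously.

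For type III, a lack of overlap remains costly even if the regressions are known. To quantify this, take a single treatment $A\in\{0,1\}$ with $a_0=0$, and fix finite state spaces. For $\eta\in(0,1/4]$, consider the models in $\mathcal M_c$ where the probability of $A=1$ given its proper ancestors lies in $[\eta/2,2\eta]$. The estimator receives $n$ independent observations and the exact values of all regressions. Let $R_n(\eta)$ be the minimax value of $\mathbb E\|\hat\gamma-\gamma\|_\infty$.

**Corollary 5.1.** *For an identifiable query in this setting,*

$$R_n(\eta)=0\ \ \text{(type I)},\qquad R_n(\eta)\le Cn^{-1/2}\ \ \text{(type II)},\qquad R_n(\eta)\le C\min\{1,(n\eta)^{-1/2}\}\ \ \text{(type III)}.$$

*For type III, on the state spaces of Theorem 4.1, also $R_n(\eta)\ge C^{-1}\min\{1,(n\eta)^{-1/2}\}$. The same lower bound holds for the worst-case expected length of any interval for $\mathbb E[h(Y)\mid \mathrm{do}(A=1)]$ with uniform coverage $0.9$. The constant $C$ depends only on $G$, $c$ and the state spaces.*

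### 5.2 Several Confounded Treatments

When treatments share a district, their unknown propensities interact. The problem then becomes computationally hard.

**Theorem 5.2.** *From a hypergraph whose hyperedges have at least two elements, one can construct in polynomial time an identifiable query with one outcome and the following properties.*

1. *If the hypergraph has a 2-colouring with no monochromatic hyperedge, the query is propensity-free.*
2. *Otherwise, the query is not overlap-free.*

*Consequently, for arbitrary sets of treatments, deciding either property is NP-hard.*

Unless $\mathrm{NP}=\mathrm{coNP}$, failure in the general case therefore cannot be characterized by an efficiently checkable structure such as a hedge.

## 6 Related Work

**Regression-Based Causal Uncertainty.** Singh et al. (2024), Chau et al. (2021) and Dance et al. (2024) build estimators and posteriors for specified identifying formulas. Mou et al. (2023) obtain optimal kernel estimators without overlap under unconfoundedness. Whether inference may ignore the propensity is a classical question in that setting (Rubin, 1978; Robins & Ritov, 1997). We determine when the target itself permits this in a hidden-variable graph.

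**Criteria for Particular Formulas.** Complete criteria are known for adjustment (Shpitser et al., 2010), sequential adjustment (Jung, Park & Lee, 2024) and the napkin formula (arXiv:2612.42691). Jung, Tian & Bareinboim (2024) study a broad class of sum-product formulas. Lodato et al. (2026) study when ratios produced by the identification algorithm can be avoided. Guo et al. (2025) develop estimators for the napkin graph under positivity. Our negative results apply to every functional of the inputs, whatever its form.

**Stability and Positivity.** Schulman & Srivastava (2016) study the condition number of identification under relative perturbations of the joint law. Bellot (2026) studies the instability of effects under small changes to that law. Hwang et al. (2024) derive positivity conditions under which identifying formulas remain valid. Our question differs because accurate regressions are given at rare treatment levels, while relative accuracy of the propensity is not.

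**Proof Techniques.** Avoiding the part of a graph affected by an unknown weight is related to recovery from selection bias (Bareinboim & Tian, 2015). Lemma A.2 builds on the parity constructions of Shpitser & Pearl (2006) and the perturbations of the uniform law in Evans (2018). Cancelling a vertex's sign through one of its children also appears in Evans's work.

## 7 Examples

The table classifies the effect of $A$ on $Y$ in six graphs. It is identifiable in each.

| Directed edges | Bidirected edges | Treatment hedge for $(A,\{Y\})$ | Type |
|---|---|---|---|
| $W\to A\to Y$, $W\to Y$ | $W\leftrightarrow A$ | none | I |
| $A\to M\to Y$ | $A\leftrightarrow Y$ | $\{A,Y\}$, indirect | II |
| $W\to Z\to A\to Y$ | $A\leftrightarrow W\leftrightarrow Y$ | $\{A,W,Y\}$, direct | III |
| $W\to Z\to A\to M\to Y$ | $A\leftrightarrow W\leftrightarrow Y$ | $\{A,W,Y\}$, indirect | II |
| $W\to Z\to A\to Y\leftarrow M$ | $A\leftrightarrow W\leftrightarrow M\leftrightarrow L\leftrightarrow Y$ | none | I |
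| $L\to W\to Z\to A\to Y\leftarrow M$ | $A\leftrightarrow W\leftrightarrow M\leftrightarrow L\leftrightarrow Y$ | $\{A,W,M,L,Y\}$, direct | III |

The fourth row shows that measuring an unconfounded mediator removes the napkin's need for overlap at the target level. The last row shows that overlap can be necessary even when no bidirected edge joins $N_A=\{A,W\}$ to the outcome.

## 8 Discussion

**Conclusion.** For a single treatment, under the bounds of Section 2.3, treatment hedges determine whether an identifiable effect needs the propensity score and whether it needs overlap at the target level. They mark the graphs in which uncertainty about extrapolated regressions can be converted into uncertainty about an intervention.

**Limitations and Future Work.** Uniform accuracy of the regressions is an input to our results, and at rare treatment levels it rests on modelling assumptions. Our regressions are full conditional densities in a causal direction. Conditionals of ancestors given the treatment are excluded, since they encode the propensity through Bayes' rule. The negative results are worst-case statements, and the constants are not optimized. We do not classify queries when the lower bound $c$ is removed, or give a general criterion for treatments that share a district.

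## Impact Statement

These results help to identify analyses in which a well-fitted regression model could give false confidence about a rarely observed treatment. The classification is only as reliable as the assumed graph.

## References

- Bareinboim, E. and Tian, J. (2015). Recovering causal effects from selection bias. *AAAI*.
- Bellot, A. (2026). Two layers of instability in causal estimation. arXiv:2606.21185.
- Chau, S. L., Ton, J.-F., González, J., Teh, Y. W. and Sejdinovic, D. (2021). BayesIMP: Uncertainty quantification for causal data fusion. *NeurIPS*.
- Dance, H., Orbanz, P. and Gretton, A. (2024). Interventional processes for causal uncertainty quantification. arXiv:2410.14483; *ICML* 2026.
- Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.
- Guo, A., Liu, L., Benkeser, D. and Nabi, R. (2025). Causal inference with the napkin graph. arXiv:2512.19861.
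- Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.
- Hwang, I., Choe, Y., Kwon, Y. and Lee, S. (2024). On positivity condition for causal inference. *ICML*.
- Jung, Y., Park, M. W. and Lee, S. (2024). Complete graphical criterion for sequential covariate adjustment in causal inference. *NeurIPS*.
- Jung, Y., Tian, J. and Bareinboim, E. (2024). Unified covariate adjustment for causal inference. *NeurIPS*.
- Lodato, I., Hiranandani, S. and Iyer, A. V. (2026). On the trajectories of the ID algorithm. arXiv:2611.25877.
- Lovász, L. (1973). Coverings and colorings of hypergraphs. *Fourth Southeastern Conference on Combinatorics, Graph Theory and Computing*.
- Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap. arXiv:2301.06240.
- *Necessary and sufficient graphical conditions for the napkin formula.* arXiv:2612.42691.
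- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.
- Rubin, D. B. (1978). Bayesian inference for causal effects: The role of randomization. *Annals of Statistics* 6.
- Schulman, L. J. and Srivastava, P. (2016). Stability of causal inference. *UAI*.
- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Shpitser, I., VanderWeele, T. and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. *UAI*.
- Singh, R., Xu, L. and Gretton, A. (2024). Kernel methods for causal functions: Dose, heterogeneous and incremental response curves. *Biometrika* 111.
- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

## A Mathematical Results and Proofs

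### A.1 Auxiliary Results

Fix an ordered set $B\subseteq V$ with at most one *exceptional* vertex $A$. A *chain* on $B$ is a product $F=\prod_{v\in B}r_v$ such that:

- each $r_v$ is a positive density in $x_v$ that does not depend on later variables of $B$;
- $r_v\le1/c$ everywhere;
- $r_v\ge c$, except that for $v=A$ this is required only at $x_A=a_0$.

Variables outside $B$ may appear as parameters. Integrating out the later variables of $B$ gives $F_{\le v}=\prod_{u\le v}r_u$, and similarly $F_{<v}$. So $F$ determines its factors through $r_v=F_{\le v}/F_{<v}$.

**Lemma A.1 (Stability of the elementary operations).** *Let $v\in B$. Each of the following maps chains on $B$ to chains on $B\setminus v$ and is $3c^{-p-3}$-Lipschitz in sup norm:*

1. *integrating out $x_v$;*
2. *dropping $r_v$, and setting $x_A=a_0$ if $v$ is exceptional.*

*Proof.* Integration leaves the factors before $v$ unchanged. It replaces each later factor $r_u$ by its average over $x_v$, with weights proportional to $\prod_{v\le u'<u}r_{u'}$. These weights do not depend on $x_u$, so normalization and the bounds are preserved. Integration against a probability measure does not increase the sup norm.

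Dropping a factor clearly gives a chain. Let $F,F'$ be chains with $\Delta=\|F-F'\|_\infty$. Then

$$F'_{<v}\,|r_v-r'_v|\le r_v|F'_{<v}-F_{<v}|+|F_{\le v}-F'_{\le v}|\le 2\Delta/c,$$

and $F'\le c^{-p}F'_{<v}$. At the points under consideration $r_v,r'_v\ge c$. Therefore

$$\Big|\frac F{r_v}-\frac{F'}{r'_v}\Big|\le\frac\Delta c+\frac{F'\,|r_v-r'_v|}{c^2}\le3c^{-p-3}\Delta.\qquad\square$$

Next fix bounded positive densities $g_v(x_v)$. An *interaction* on a connected set $B$ is a function $k=\lambda\prod_{v\in B}f_v(x_v,x_{\mathrm{pa}(v)})$, where $|f_v|\le1$ and $\int f_v\,g_v\,dx_v=0$ for all parent values. We call $|\lambda|$ its *amplitude*.

**Lemma A.2 (Models with prescribed interactions).** *Let $k_1,\dots,k_m$ be interactions on connected sets $B_1,\dots,B_m$, with amplitudes at most $(2m)^{-p}$. There is a model in which, for every $B\subseteq V$,*

$$Q[B]=\prod_{v\in B}g_v\ \sum_{\mathcal R}\ \prod_{i\in\mathcal R}k_i.$$

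*The sum is over all index sets $\mathcal R$, including the empty set, for which the sets $B_i$, $i\in\mathcal R$, are pairwise disjoint subsets of $B$.*

*Proof.* Distribute each coefficient among its factors, so that $k_i=\prod_{v\in B_i}f_{i,v}$ with $|f_{i,v}|\le1/(2m)$. Choose a bidirected spanning tree $T_i$ of $B_i$. On each edge $b$ of $T_i$, place an independent uniform sign $\xi_{i,b}$. Define

$$p_v=g_v\Big(1+\sum_{i:\,v\in B_i}f_{i,v}\prod_{b\in T_i:\,b\ni v}\xi_{i,b}\Big).$$

This is a density in $x_v$ lying between $g_v/2$ and $3g_v/2$.

Expand $\prod_{v\in B}p_v$. In each term, every vertex selects either the constant $1$ or one index $i$. The expectation over the signs vanishes unless each $\xi_{i,b}$ occurs zero or two times. Since $T_i$ is connected, the set of vertices selecting $i$ must then be empty or equal to $B_i$. The surviving terms are those in the statement. $\square$

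### A.2 Proofs of Main Results

#### A.2.1 Proof of Proposition 3.3

**Correctness without protection.** By (2), step 2 gives $F=Q[B]$. Both moves in step 4 preserve this identity, by (1) and (2). If $B\supsetneq D$ is connected, it has a sink outside $D$, because $D$ has no hedge. So the loop ends with $F=Q[D]$.

An unprotected treatment $A$ lies in $B$ only if $(A,D)$ has a treatment hedge. That hedge is indirect, so $A\notin D\cup\mathrm{pa}(D)$. Setting $x_A=a_0$ therefore does not change the output.

**Correctness with protection.** Write $N=N_A$. Whenever $N\subseteq B$, the district of $A$ in $B_{\le A}=B\cap\mathrm{an}(A)$ is $N$, so $r_A^B=\pi_A$. We claim that, as long as $N\subseteq B$,

$$F=Q[B]/\pi_A=\prod_{v\in B\setminus A}r_v^B.\tag{4}$$

Under (4), the factors of $F$ are the true $r_v^B$ for $v\neq A$, and $1$ for $A$. The claim holds after step 3.

Suppose $B$ is connected. It is not a treatment hedge, so it has a sink $v\notin D\cup N$. As $N\subseteq B$, this sink is not a parent of $N$. Hence $\pi_A$ does not depend on $x_v$, and integrating out $x_v$ preserves (4).

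Suppose $B$ is not connected, and let $B'$ be its district containing $D$. The connected set $N$ is either contained in $B'$ or disjoint from it. In the first case, (2) shows that (4) is preserved. In the second, the new kernel is $\prod_{v\in B'}r_v^B=Q[B']$. No protected vertex remains, and the argument without protection finishes the computation.

Finally, $N$ is disjoint from $D$, since otherwise $D\cup N$ would be a treatment hedge. Each move shrinks $B$, so the second case eventually occurs.

**Stability.** For any admissible inputs, the kernel after step 3 is a chain. Its exceptional vertex is the unprotected treatment, if there is one. This kernel is a product of at most $p$ bounded inputs, so it is Lipschitz in them. The loop applies at most $p$ operations from Lemma A.1. The outputs are bounded by $c^{-p}$, so their product and its integral in (3) are also Lipschitz. For type I, every propensity entering step 2 is replaced in step 3. $\square$

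#### A.2.2 Proof of Theorem 4.1

**Choice of sets.** If $N_A\cap D=\emptyset$, let $N=N_A$ and let $H$ be the treatment hedge. Otherwise, let $N$ be the district of $A$ in $N_A\setminus D$, and let $H=N\cup D$. This set is connected, because $N_A$ is connected and meets $D$. In both cases:

- $N$ is connected, disjoint from $D$, and satisfies $A\in N\subseteq\mathrm{an}(A)$;
- $H\supseteq N\cup D$ is connected;
- every vertex of $H\setminus(N\cup D)$ has a child in $H$.

**First layer.** Let $x_v\in\{\pm1\}$ and $g_v=1$ for $v\ne A$, and let $g_A=g$. Put
$$\chi=\prod_{v\in N\setminus A}x_v,\qquad \psi=\prod_{v\in D}x_v.$$
The functions $g,s,t$ below are evaluated at $x_A$. Consider

$$k_N=\delta t\chi,\qquad k_D=\delta^2st\,\psi,\qquad k_H=\delta s(1-\delta^2t^2)\chi\psi.$$

These are interactions on $N$, $D$ and $H$. To see this, give each $v\ne A$ the local factor $x_v$. Give $A$ the factor $t$ in $k_N$ and the factor $s$ in $k_H$.

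In $k_H$, each $v\in H\setminus(N\cup D)$ contributes an unwanted sign $x_v$. Cancel it by multiplying the factor of one of its children in $H$ by $x_v$. For a direct hedge, absorb $st$ in $k_D$, and $1-\delta^2t^2$ in $k_H$, into the factor of a child of $A$ in $D$. For an indirect hedge these two multipliers are constants. All local factors still have mean zero, and all amplitudes are at most $\delta=6^{-p}$.

Apply Lemma A.2 with $m=3$. The only disjoint pair among the three sets is $N,D$, and only $D$ lies in $S$. Thus

$$Q[V]=g\,(1+k_N+k_D+k_Nk_D+k_H)=g\,(1+\delta t\chi)(1+\delta s\chi\psi),\tag{5}$$

$$Q[S]=1+\delta^2st\,\psi.\tag{6}$$

**The observational conditionals.** Let $B$ be ancestral. If $A\notin B$, then $B$ omits a descendant $d\in D$ of $A$. Integrating (5) over $x_d$ and then $x_A$ shows that the marginal density on $B$ is $1$.

If $A\in B$, then $N\subseteq B$. The marginal is $g(1+\delta t\chi)$, multiplied by $1+\delta s\chi\psi$ when $D\subseteq B$.

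Taking ratios, every propensity of $A$ equals $g(1+\delta t\chi)$. Every other conditional equals $1$, unless its vertex completes the set $D$. In that case it equals $1+\delta s\chi\psi$, which does not involve $t$.

**Second layer.** It remains to pass the sign $\psi$ to the outcomes. For each $u\in S\setminus Y$, choose a child $\mathrm{next}(u)\in S$. Give every $v\in S$ a second coordinate

$$\tilde x_v=\zeta_v\,x_v^{\mathbb 1\{v\in D\}}\prod_{u:\,\mathrm{next}(u)=v}\tilde x_u,$$

where the $\zeta_v$ are independent signs with mean $1/2$. This is a valid mechanism for $v$. It multiplies each regression of $v$ by a factor in $[1/2,3/2]$ that does not depend on $t$. Parts 1 and 2 follow.

Let $h=\prod_{v\in Y}\tilde x_v$. The chosen edges form a forest on $S$ with roots $Y$, so $h=\psi\prod_{v\in S}\zeta_v$. By (6), its interventional mean is $2^{-|S|}\delta^2st$. $\square$

#### A.2.3 Proof of Theorem 3.2

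The positive statements follow from Proposition 3.3. For the negative ones, let $A\in\{0,1\}$ with $a_0=0$, and set

$$g(1)=2\eta,\quad g(0)=2(1-\eta),\qquad s(1)=1,\quad s(0)=-\frac{\eta}{1-\eta}.\tag{7}$$

Apply Theorem 4.1 with $t=s$ and with $t=-s$. For a direct hedge, any $\eta\le1/2$ is allowed. For an indirect hedge, take $\eta=1/2$, so that $s^2=1$.

Both models lie in $\mathcal M_{1/4}$. They satisfy $\varepsilon_{\rm reg}=0$ and $\varepsilon_{\rm prop}=4\delta\eta\le\eta$. At $a_A=1$, their interventional means of $h$ differ by $2^{1-|S|}\delta^2\ge72^{-p}$. This difference is at most $\|\gamma-\gamma'\|_\infty$.

To test a pair $(A,D)$, start from $B=V$. Repeatedly restrict $B$ to its district containing $D$, and delete sinks outside $D\cup N_A$. Neither move removes a vertex of any treatment hedge. If $N_A$ survives when no move changes $B$, then $B$ is itself a treatment hedge. There are at most $p$ moves and $p^2$ pairs. $\square$

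#### A.2.4 Proof of Corollary 5.1

**Upper bounds.** Type I follows from Proposition 3.3.

For the other types, the regressions give the probability $P(x)$ of each configuration $x$ of the proper ancestors of $A$. These probabilities are bounded below. Estimate $P(A=1\mid x)$ by the empirical frequency of $(A=1,x)$ divided by $P(x)$, clipped to $[\eta/2,2\eta]$. The expected maximal error is $O(\sqrt{\eta/n})$. Proposition 3.3 now gives the bound for type II.

For type III, run Algorithm 1 without step 3 and without setting $x_A=a_0$. At the true inputs this returns $Q[D]$, by the argument without protection in A.2.1. Integration does not increase the sup-norm error of $\log F$. Dropping a factor maps $F$ to $FF_{<v}/F_{\le v}$, so it at most triples that error. The error of the estimated log propensity is at most $\log4$ and has expectation $O((n\eta)^{-1/2})$. Since $\gamma$ is bounded on the fixed finite spaces, the upper bound follows.

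**Lower bounds.** We use Le Cam's two-point method. Let $\tau=\min\{1,(n\eta)^{-1/2}\}$. Apply Theorem 4.1 with (7) and $t=\pm\tau s$. The two laws $P_\pm$ belong to the class and have the same regressions. By (5),

$$\chi^2(P_+\,\|\,P_-)\le 8\delta^2\tau^2\int s^2g=\frac{8\delta^2\tau^2\eta}{1-\eta}\le\frac1{2n}.$$

The $n$-sample Kullback–Leibler divergence is thus at most $1/2$. By Pinsker's inequality, so is the total variation distance. The two interventional means of $h$ at $A=1$ differ by at least $72^{-p}\tau$, which gives the risk bound.

Under $P_+$, an interval with coverage $0.9$ in both models contains both means with probability at least $1-0.1-0.1-0.5=0.3$. This gives the length bound. $\square$

#### A.2.5 Proof of Theorem 5.2

**The graph.** Let the hypergraph have vertices $1,\dots,k$. Create an outcome $Y$ and, for each $j$, the edges

$$W_j\to Z_j\to A_j\to Y,\qquad W_j\leftrightarrow A_j.$$

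The treatments are $A_1,\dots,A_k$. Write $N_j=\{W_j,A_j\}$.

For every hyperedge $e$ and every $j\in\{1,\dots,k\}$, join $Y$ to $W_j$ by a bidirected path with new internal vertices $L_{e,j,i}$, $i\in e\setminus\{j\}$. Call it the $(e,j)$ path. Add the directed edges $L_{e,j,i}\to W_i$. Let $\Lambda_j$ be the set of all internal vertices on paths to $W_j$.

Here $S=\{Y\}$, and the district of $Y$ is $K=V\setminus\{Z_1,\dots,Z_k\}$. A hedge for $\{Y\}$ contains no $W_j$, since $W_j$ would be a sink. It then contains no $L$ vertex for the same reason, and no $A_j$ by connectedness. So no hedge exists, and $\gamma=Q[Y]$ is identifiable.

**A proper colouring gives stability.** Take two models in $\mathcal M_c$, marking the second by primes, and let $\varepsilon=\varepsilon_{\rm reg}$. Fix values of all $A_j$ and $Z_j$. Implied constants depend only on $p$ and $c$.

The set $\mathrm{an}(A_j)\setminus N_j$ is disjoint from $N_j\cup\Lambda_j$ and has no bidirected edge to it. Hence, for $\Lambda\subseteq\Lambda_j$,

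$$u_j(\Lambda):=Q[N_j\cup\Lambda]/Q[N_j]$$

is the conditional density of $x_\Lambda$ given $x_{\mathrm{an}(A_j)}$. The $L$ vertices have no parents, so this is a product of regressions. So is

$$R:=q_{Y\mid V\setminus Y}\prod_ju_j(\Lambda_j)=\frac{Q[K]}{\prod_jQ[N_j]}.$$

Both functions are bounded, and each differs between the models by $O(\varepsilon)$.

Let $\omega_j=Q[N_j]/Q[A_j]$, which is a density in $w_j$. Choose $I$ such that neither $I$ nor its complement contains a hyperedge. We take weights from the first model outside $I$ and from the second model on $I$:

$$J=\int R\ \prod_{j\notin I}\omega_j\prod_{j\in I}\omega'_j\ dw\,dl.$$

Here $l$ denotes all the $L$ variables. Define $J'$ with $R'$ in place of $R$ and the same weights. The weights integrate to one, so $|J-J'|=O(\varepsilon)$. We show that $J=Q[Y]+O(\varepsilon)$.

For $j\notin I$, we have $\omega_j/Q[N_j]=1/Q[A_j]$. Integrate out the sink $W_j$. Then $A_j$ is a district on its own, and its kernel cancels. Next integrate out every $L_{e,j,i}$ with $i\notin I$. These vertices are now sinks and do not occur in the remaining weights.

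For $j\in I$, this cuts every $(e,j)$ path, since $e$ has an element outside $I$. The district containing $N_j$ is therefore $N_j\cup\Lambda_j^*$ for some $\Lambda_j^*\subseteq\Lambda_j$. Let $K_0$ consist of $Y$ and the other surviving $L$ vertices. Then

$$J=\int Q[K_0]\prod_{j\in I}\omega'_j\,u_j(\Lambda_j^*),$$

where the integral is over the surviving $W$ and $L$ variables.

The same calculation with $I=\emptyset$ gives $Q[Y]=\int R\prod_j\omega_j$, so $Q[Y]$ is bounded. Since $Q[K_0]\prod_{j\in I}\omega_j'$ integrates to $Q[Y]$, replacing each $u_j$ by $u'_j$ changes $J$ by $O(\varepsilon)$. By (1) in the second model,

$$\int\omega'_j\,u'_j(\Lambda_j^*)\,dw_j=\frac{Q'[\{A_j\}\cup\Lambda_j^*]}{Q'[A_j]}=Q'[\Lambda_j^*].$$

This is a density in $x_{\Lambda_j^*}$ alone, and $Q[K_0]$ does not involve those variables. The remaining integral is thus $Q[Y]$, as claimed.

Exchanging the two models, and $I$ with its complement, gives $J'=Q'[Y]+O(\varepsilon)$. The query is therefore propensity-free.

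**Without a proper colouring, overlap is needed.** Let every $A_j$ be binary, with $g$ and $s$ as in (7). Let all other variables be signs with $g_v=1$. Set $m=2^k+k+1$ and $\delta=(2m)^{-p}$. Call a set of indices *free* if it contains no hyperedge.

Let $f$ be the multilinear polynomial on $\mathbb R^k$ determined by

$$f(\delta\sigma)=\begin{cases}+1&\text{if }\{j:\sigma_j=-1\}\text{ is free},\\-1&\text{otherwise},\end{cases}\qquad \sigma\in\{\pm1\}^k.$$

A set and its complement are never both free. So, for either $t\in\{\pm1\}$, we have $f(\delta\sigma)=t$ whenever $\{j:\sigma_j\ne t\}$ is free.

Expand $f$ about $(t\delta,\dots,t\delta)$. For a nonempty free set $I$, the coefficient of $\prod_{j\in I}(w_j-t\delta)$ is proportional to a finite difference over corners where $f=t$. It therefore vanishes. Also, $(w_j-t\delta)(1+t\delta w_j)=(1-\delta^2)w_j$ for $w_j=\pm1$. Hence there are constants $b_{t,I}$ with

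$$f(w)=t+\sum_{I\text{ not free}}b_{t,I}\prod_{j\in I}\frac{w_j}{1+t\delta w_j},\qquad w\in\{\pm1\}^k.\tag{8}$$

Choose $\lambda\in(0,\delta]$ such that $\lambda|b_{t,I}|\le\delta$ for all $t,I$, and $\lambda|f|\le1/2$ on $\{\pm1\}^k$. This choice does not depend on $\eta$. Let $E=\mathbb 1\{a_1=\dots=a_k=1\}$, a function of the parents of $Y$. Apply Lemma A.2 with the following interactions:

- $t\delta\,s(a_j)w_j$ on $N_j$, for each $j$;
- $\lambda t\,yE$ on $\{Y\}$;
- $\lambda b_{t,I}\,yE\prod_{j\in I}w_j$ on a set $H_I$, for each $I$ that is not free.

To define $H_I$, choose a hyperedge $e\subseteq I$. Take $Y$ together with $N_j$ and the $(e,j)$ path for every $j\in I$. This set is connected.

The last function is an interaction on $H_I$. Give $Y$ the factor $yE$, and give $A_j$ the factor $s(a_j)$, which is $1$ when $E=1$. Give each $W$ and $L$ vertex its own sign. The sign of $L_{e,j,i}$ is cancelled through its child $W_i$, which lies in $H_I$ because $i\in e\subseteq I$.

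A disjoint family has at most one set containing $Y$, and $H_I$ is disjoint from $N_j$ exactly when $j\notin I$. Lemma A.2 and (8) therefore give

$$Q[V]=\big(1+\lambda yEf(w)\big)\prod_jg(a_j)\big(1+t\delta s(a_j)w_j\big),\qquad Q[Y]=1+\lambda t\,yE.$$

An ancestral set containing $A_j$ also contains $W_j$, and one containing $Y$ contains every $A_j$. So the regressions of $Y$ equal $1+\lambda yEf(w)$, and all other regressions equal $1$. The propensities are $g(a_j)(1+t\delta s(a_j)w_j)$.

The models $t=\pm1$ thus lie in $\mathcal M_{1/4}$ and satisfy
$$\varepsilon_{\rm reg}=0,\qquad \varepsilon_{\rm prop}=4\delta\eta,\qquad \|\gamma-\gamma'\|_\infty=2\lambda.$$
Letting $\eta\to0$ shows that the query is not overlap-free.

Deciding whether a hypergraph has a proper 2-colouring is NP-complete (Lovász, 1973). Every propensity-free query is overlap-free, so the reduction proves that both properties are NP-hard to decide. $\square$
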